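# Optimal Causal Adversarial Perturbations for Recurrent Neural Networks Without an Expansion Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—A real-time attack on a recurrent neural network must choose each perturbation before it sees the later inputs. Deka, Stipanović and Tomlin proved that such an attack makes the hidden states diverge when the network expands in every direction at every time. We remove this hypothesis. Let $G$ be the peak gain of the linearized network. If the input Jacobian has uniformly full row rank, one randomized feedback law of amplitude $\epsilon$ separates the trajectories by order $\min\{\epsilon G^{2/3},\sqrt\epsilon\}$, on every nominal input with large gain and with no dependence on the horizon. This yields a necessary and sufficient condition for unbounded amplification. We prove that both exponents are optimal and that randomization is necessary. In discrete time the bound is tight up to an absolute constant, including its dependence on the state dimension. For controllable networks with fewer inputs than states, the corresponding order is $\min\{\epsilon G^{1/2},\epsilon^{2/3}\}$.

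*Index Terms*—Adversarial examples, Recurrent neural network, Causal feedback, Bohl exponent.

## I. Introduction

Small input perturbations can change the behavior of a neural network, and gradient methods find them readily [1]. These methods extend to recurrent neural networks (RNNs) by unfolding the network in time [2], but the attacker then needs the whole input sequence. An attacker of a live signal must be *causal*. Gong *et al.* [3] train such an attacker by imitation. Joe *et al.* [4] predict the future inputs, and compare the result experimentally with a *clairvoyant* attacker who knows them.

The closest theoretical work is that of Deka, Stipanović and Tomlin [5], who treat the perturbation as a feedback control. Their Theorems 1 and 3 give monotone divergence of the hidden states under the matrix measure condition $\mu(-A(t,e))<0$. Theorem 3 also assumes a nondegenerate input Jacobian, and applies once the error $e$ has left zero. Other guarantees address different questions. Ghai *et al.* [6] bound the regret of disturbance generation for a fixed linear system. Goel and Hassibi [7] compete with a clairvoyant controller when the dynamics are known in advance. Khazraei and Pajic [8] derive stealthy attacks from incremental instability, and Anand and Pappas [9] compute the offline worst case for linear state-space forecasters. In an RNN, unseen inputs determine the future dynamics themselves. To our knowledge, no earlier result determines how much of the clairvoyant separation can be achieved causally in this setting.

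Our contributions are as follows.

- We construct a causal attack whose guarantee needs no expansion hypothesis and no model of the inputs (Theorem 1). It holds for the nonlinear network, on every horizon.
- We show that this attack has unbounded amplification if and only if the Bohl exponent of the nominal trajectory is nonnegative. Otherwise no attack does. We recover the monotone divergence of [5], and obtain a separation independent of $\epsilon$ for hyperbolic trajectories with just one unstable direction (Corollary 1).
- We give a guarantee for networks with fewer inputs than states (Theorem 2).
- We prove matching impossibility results for all causal attacks. They are tight up to the cube root of a logarithm in continuous time (Theorem 3). In discrete time with full row rank, they are tight up to an absolute constant (Theorem 4).

TABLE I. Worst-case separation for budget $\epsilon$ and large gain $G$, omitting constants and logarithms

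| Attacker | Separation |
|---|---|
| Clairvoyant | $\min\{\epsilon G,\ \epsilon^{1/2}\}$ |
| Causal, full row rank | $\min\{\epsilon G^{2/3},\ \epsilon^{1/2}\}$ |
| Causal, controllable (tight for $G\le\epsilon^{-2}$) | $\min\{\epsilon G^{1/2},\ \epsilon^{2/3}\}$ |
| Causal and deterministic | at most $\epsilon$ |

Like the theorems of [5], ours concern the separation of hidden states. They do not assert that a label changes.

Section II gives an example and Section III the model. Section IV contains the results, and Section V constructs the networks that show their optimality.

## II. A two-neuron example

Consider the vanilla RNN $\dot h=\tanh(Uh+Wx)-h$ with $n$ states. Its Jacobians along a trajectory are $A=DU-I$ and $B=DW$, where $D$ is diagonal with entries in $(0,1]$. In any norm, $\mu(-A)<0$ forces every eigenvalue of $A$ to have positive real part, and hence $\sum_iD_{ii}U_{ii}>n$. The condition of [5] therefore fails on every input if all self-weights satisfy $U_{ii}\le1$.

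Such networks can still be attacked. Take $x\equiv0$, $h(0)=0$ and

$$U=\begin{bmatrix}0&a\\a&0\end{bmatrix},\qquad a>0,$$

so that $A$ has eigenvalues $a-1$ and $-a-1$. For $W=I$, Corollary 1 will show that the separation is $O(\epsilon)$ when $a<1$. Our attack reaches order $\sqrt\epsilon$ when $a=1$, and a distance independent of $\epsilon$ when $a>1$. Theorem 2 covers the single-input case $W=(1,0)^\top$.

## III. Perturbing the inputs causally

An RNN with state $h\in\mathbb R^n$ and input $x\in\mathbb R^m$ is a recursion

$$h(k+1)=\hat f(h(k),x(k)).\tag{1}$$

Following [5], we work mainly with its continuous-time counterpart, and return to (1) in Theorem 4. The nominal and perturbed trajectories satisfy

$$\dot h_1=f(h_1,x),\qquad \dot h_2=f(h_2,x+\delta),\qquad h_1(0)=h_2(0).\tag{2}$$

Here $f$ is $C^1$, $x$ is piecewise continuous, and $h_1$ exists for all $t\ge0$. Put $A(t)=\nabla_hf(h_1,x)$ and $B(t)=\nabla_xf(h_1,x)$. The error $e=h_2-h_1$ obeys

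$$\dot e=A(t)e+B(t)\delta+R(t,e,\delta),\qquad e(0)=0.\tag{3}$$

Norms are Euclidean. We assume throughout that, for some $L,M>0$, we have $\|A(t)\|,\|B(t)\|\le L$ and

$$\|R\|\le\tfrac M2(\|e\|^2+\|\delta\|^2),\qquad\|\nabla_{(e,\delta)}R\|\le M(\|e\|+\|\delta\|)\tag{4}$$

whenever $\|e\|,\|\delta\|\le1$. This holds for every $C^2$ network, including vanilla, GRU and LSTM networks, when $x$ and $h_1$ are bounded.

A perturbation has *budget* $\epsilon\le1$ if $\|\delta(t)\|\le\epsilon$ for all $t$. Its *separation* is

$$S(T)=\min\Big\{1,\ \sup_{t\le T}\|e(t)\|\Big\},$$

so a trajectory need only be followed until $\|e\|=1$. An attack is *causal* if $\delta(t)$ is a measurable function of $t$, of $x$ restricted to $[0,t]$, and of a random seed independent of $x$. It may use $f$, $h_1(0)$ and the constants in our assumptions, and can thus compute $h_1(t)$ and $h_2(t)$.

Let $\Phi(t,s)$ be the transition matrix of $A$. The *peak gain* is

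$$G(T)=\max_{t\le T}\ \max_{\|p\|=1}\int_0^t\|p(s)\|\,ds,\qquad p(s)=\Phi(t,s)^\top p.\tag{5}$$

It is continuous and nondecreasing in $T$. The adjoint satisfies $\dot p(s)=-A(s)^\top p(s)$, and therefore

$$p^\top e(t)=\int_0^tp(s)^\top(B\delta+R)\,ds.\tag{6}$$

The difficulty for a causal attacker is that $p(s)$ depends on inputs that arrive after time $s$.

The upper *Bohl exponent* $\beta$ is the infimum of all $\Lambda$ for which $\|\Phi(t,s)\|\exp(-\Lambda(t-s))$ is bounded over $t\ge s\ge0$. The Bohl–Perron theorem [10, Ch. III] states that, for bounded $A$, one has $G(\infty)<\infty$ if and only if $\beta<0$.

The letters $c,C$ denote positive constants independent of $\epsilon$ and $T$, whose values may change between uses.

## IV. Existence of causal adversarial disturbance

We first bound what any perturbation can do. Suppose $\|e\|$ first reaches $r\le1$ at a time $t\le T$. Then (6), with $p=e(t)/r$, gives

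$$r\le G(T)\Big(L\epsilon+\tfrac M2(r^2+\epsilon^2)\Big).\tag{7}$$

A large gain is thus necessary for a large amplification $r/\epsilon$ at small budgets. We will show that it is also sufficient.

### A. Lower-bounding trajectory separations with a known input

Some condition must link the input to the state, since $e\equiv0$ if $f$ does not depend on $x$. We use either of the following.

*Assumption 1:* There is $b>0$ with $B(t)B(t)^\top\succeq b^2I$ for all $t$.

*Assumption 2:* There are $\Delta,\kappa>0$ and an integer $N\ge1$ such that the following holds with $\tau=N\Delta$. For every $j\ge1$ and $v\in\mathbb R^n$, some input $u$ steers $\dot z=Az+Bu$ from $z((j-1)\tau)=0$ to $z(j\tau)=v$. This input is bounded by $\kappa\|v\|$ and is constant on each interval $[k\Delta,(k+1)\Delta)$.

*Remarks on the assumptions:* Assumption 1 is a uniform version of the rank condition used in [5]. For a vanilla RNN with bounded inputs, it says that $W$ has rank $n$. Assumption 2 is uniform controllability by sampled inputs, and it permits $m<n$. Assumption 1 also gives the steering property, with $\tau=1$ and an input that need not be piecewise constant: take $u(s)=B(s)^+\Phi(s,j)v$, where $B^+=B^\top(BB^\top)^{-1}$.

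Put $G_0=\tau\exp(L\tau)$. If $G(T)>G_0$ and $(t,p)$ attains (5), then $J=\lfloor t/\tau\rfloor\ge1$. Over a time $\tau$, the norm $\|p(s)\|$ changes by a factor of at most $\exp(L\tau)$. Hence

$$G(T)\le2G_0\sum_{j=1}^J\|p(j\tau)\|.\tag{8}$$

The standard adjoint construction now gives our benchmark.

*Proposition 1:* Under either assumption, if $\epsilon$ is small and $G(T)>G_0$, some perturbation of budget $\epsilon$ has $S(T)\ge c\min\{\epsilon G(T),\sqrt\epsilon\}$.

**Proof** For $j\le J$, apply on the $j$th block the input that steers to $\epsilon p(j\tau)/(\kappa\|p(j\tau)\|)$, and apply zero afterwards. If $S(T)<r\le1$, then (4), (6) and (8) give

$$r>G(T)\Big(\frac{\epsilon}{2\kappa G_0}-\frac M2(r^2+\epsilon^2)\Big).$$

This fails for $r=c\min\{\epsilon G(T),\sqrt\epsilon\}$ when $c$ and $\epsilon$ are small. $\square$

The order is exact. The system $\dot h=-|h|h+x$, with $x\equiv0$ and $h(0)=0$, has $G(T)=T$ and $S(T)\le\min\{\epsilon T,\sqrt\epsilon\}$.

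### B. Constructing the causal perturbation

In this subsection Assumption 1 holds, and

$$\epsilon\le\min\Big\{1,\frac b{4M}\Big\},\qquad\sigma=\frac{b\epsilon}4,\qquad r_*=\min\Big\{1,\sqrt{\frac{b\epsilon}{4M}}\Big\}.\tag{9}$$

We take from [5] the idea of defining the disturbance as a fixed point. Here the fixed point cancels the whole nonlinear remainder.

*Proposition 2:* If $\|e\|\le r_*$ and $\|w\|\le2\sigma$, the equation

$$\delta=B(t)^+\big(w-R(t,e,\delta)\big)\tag{10}$$

has a unique solution with $\|\delta\|\le\epsilon$. It satisfies $B\delta+R=w$.

**Proof** We have $\|B^+\|\le1/b$ and $r_*\le b/(4M)$. For $\|\delta\|\le\epsilon$, the bounds (4) show that the right side of (10) has norm at most $\epsilon/2+\epsilon/8+\epsilon/8$. Its Lipschitz constant in $\delta$ is at most $M(r_*+\epsilon)/b\le1/2$. The contraction mapping theorem applies, and $BB^+=I$ gives the last claim. $\square$

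Let $t_k=k/L$, and let $\xi_0,\xi_1,\dots$ be independent and uniform on the unit ball of $\mathbb R^n$. For $t\in[t_k,t_{k+1})$, define

$$\alpha(t)=\min\Big\{L,\frac\sigma{\|e(t)\|}\Big\},\qquad w(t)=\alpha(t)e(t)+\frac\sigma3\exp\Big(\int_{t_k}^t\alpha\Big)\xi_k,\tag{11}$$

with $\alpha=L$ when $e=0$. Each term of $w$ has norm at most $\sigma$. **The attack applies the solution of (10), with $w$ given by (11), until $\|e\|$ reaches $r_*$. It applies $\delta=0$ afterwards.** It does not use $T$ or $G$, and its cost per unit time does not grow with the sequence length.

The first term of $w$ pushes the error outward, as the feedback of [5] does. The second supplies a random component along the unknown adjoint. Until the attack stops, $e$ coincides with the solution of

$$\dot z=(A+\alpha I)z+\frac\sigma3\exp\Big(\int_{t_k}^t\alpha\Big)\xi_k,\qquad z(0)=0,\tag{12}$$

where $\alpha$ is now computed from $z$. This equation is locally Lipschitz in $z$ and $\int_{t_k}^t\alpha$, and $\|\dot z-Az\|\le2\sigma$. Its solution is therefore unique and global.

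The rate $\alpha$ depends on the noise. The next lemma shows that this dependence does no harm.

*Lemma 1:* Let $\xi_0,\dots,\xi_{K-1}$ be independent and uniform on the unit ball of $\mathbb R^d$. Let $q_k\in\mathbb R^d$, not all zero, and $a_k>0$ be deterministic. Let $g_k$ be a measurable function of $\xi_0,\dots,\xi_k$. Define $y_0=0$ and $y_{k+1}=g_k(y_k+q_k^\top\xi_k)$. Then

$$\mathbb P\big(|y_K|\le r\text{ and }g_k\ge a_k\text{ for all }k\big)\le\frac{2r\sqrt{d+2}}{\big(\sum_k(a_k\cdots a_{K-1})^2\|q_k\|^2\big)^{1/2}}.$$

**Proof** We use two published facts. Marginals of log-concave functions are log-concave [11]. A log-concave probability density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [12, Lemma 5.5].

Let $V_K$ be the indicator of $[-r,r]$, and set

$$V_k(y)=\mathbb E\,V_{k+1}\big(a_k(y+q_k^\top\xi_k)\big).$$

By backward induction, each $V_k$ is even and log-concave, hence nonincreasing in $|y|$. Let $E_k$ be the event that $g_j\ge a_j$ for all $j<k$. Pointwise,

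$$\mathbf 1_{E_{k+1}}V_{k+1}(y_{k+1})\le\mathbf 1_{E_k}V_{k+1}\big(a_k(y_k+q_k^\top\xi_k)\big).$$

Since $\xi_k$ is independent of $(\mathbf 1_{E_k},y_k)$, the expectation of $\mathbf 1_{E_k}V_k(y_k)$ is nonincreasing in $k$. The probability in question is thus at most $V_0(0)=\mathbb P(|Z|\le r)$, where $Z=\sum_ka_k\cdots a_{K-1}q_k^\top\xi_k$. The variable $Z$ has a log-concave density, and each $\xi_k$ has covariance $I/(d+2)$. The density bound finishes the proof. $\square$

We now analyze the attack. Fix $0<T<\infty$ and $0<r\le r_*$. The event $E=\{S(T)<r\}$ is the event that $\|z\|<r$ throughout $[0,T]$. Choose $(t,p)$ attaining (5). This choice is deterministic and is used only in the analysis. Put

$$K=\lceil Lt\rceil,\qquad s_k=\min\{t_k,t\},\qquad y_k=p(s_k)^\top z(s_k).$$

The terms containing $A$ cancel in the derivative of $p(s)^\top z(s)$. Integrating the resulting scalar equation gives

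$$y_{k+1}=g_k(y_k+q_k^\top\xi_k),\qquad g_k=\exp\Big(\int_{s_k}^{s_{k+1}}\alpha\Big),\qquad q_k=\frac\sigma3\int_{s_k}^{s_{k+1}}p(s)\,ds.\tag{13}$$

On $E$ we have $|y_K|<r$ and $\alpha\ge\alpha_0:=\min\{L,\sigma/r\}$. Lemma 1, with $a_k=\exp(\alpha_0(s_{k+1}-s_k))$, yields

$$\mathbb P(E)\le\frac{2r\sqrt{n+2}}\Sigma,\qquad\Sigma^2=\sum_{k<K}\exp\big(2\alpha_0(t-s_k)\big)\|q_k\|^2.$$

It remains to bound $\Sigma$ from below. The unit vector $p(s)/\|p(s)\|$ moves at speed at most $L$, so it turns by at most one radian on $[s_k,s_{k+1}]$. Since $\cos1>1/2$, projecting onto its initial value gives $\|q_k\|\ge\frac\sigma6\int_{s_k}^{s_{k+1}}\|p(s)\|\,ds$. Also $t-s_k\ge(K-1-k)/L$. By the Cauchy–Schwarz inequality,

$$\frac\sigma6G(T)\le\sum_k\|q_k\|\le\Sigma\Big(\sum_{j\ge0}\exp(-2\alpha_0j/L)\Big)^{1/2}\le\Sigma\Big(1+\frac L{2\alpha_0}\Big)^{1/2}.\tag{14}$$

This is where the outward push is needed: without it, the last factor would be $\sqrt K$. Finally, $1+L/(2\alpha_0)\le2(1+Lr/(b\epsilon))$, $n+2\le3n$, and $48\sqrt6<120$. We have proved our main result.

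*Theorem 1:* Suppose Assumption 1 holds and $\epsilon$ satisfies (9). The attack (10)–(11) is causal and has budget $\epsilon$. For every nominal input satisfying the assumptions, every finite $T>0$ and every $0<r\le r_*$,

$$\mathbb P\big(S(T)<r\big)\le\frac{120\sqrt n}{G(T)}\cdot\frac r{b\epsilon}\Big(1+\frac{Lr}{b\epsilon}\Big)^{1/2}.\tag{15}$$

In particular, if $LG(T)\ge\sqrt n$, then with probability at least $0.9$,

$$S(T)\ge\min\Big\{\frac{b\epsilon}{1700}\Big(\frac{G(T)^2}{nL}\Big)^{1/3},\ r_*\Big\}.\tag{16}$$

For the last claim, substitute the right side of (16) for $r$ in (15). The result is at most $120\sqrt2/1700<0.1$.

The theorem also compares our attack directly with the best attack on the nonlinear network. Suppose some perturbation of budget $\epsilon$ reaches a distance $\rho\in[\epsilon,\sqrt\epsilon]$ by time $T$. Then (7) gives $G(T)\ge\rho/((L+M)\epsilon)$. By (15), our attack reaches $c\,\epsilon^{1/3}\rho^{2/3}$ by the same time with probability at least $0.9$, where $c$ depends only on $n,L,M,b$.

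We next relate Theorem 1 to the divergence theorems of [5]. In their notation, $A(t,e)=\int_0^1\nabla_hf(h_1+\lambda e,x)\,d\lambda$.

*Corollary 1:* In the setting of Theorem 1, the following hold.

(a) If $\beta\ge0$, the attack almost surely reaches $r_*$ in finite time. If $\beta<0$, every perturbation of budget $\epsilon$ has $S(\infty)=O(\epsilon)$ as $\epsilon\to0$.

(b) If $\mu(-A(t,e))<0$ for all $t$ and $\|e\|\le1$, the attack almost surely reaches $r_*$. From then on the error increases strictly, in the norm defining $\mu$, as long as that inequality holds.

(c) Suppose $\beta\ge0$, and some bounded, absolutely continuous, symmetric $P(t)$ satisfies $\dot P+A^\top P+PA\succeq I$. Then there is $r_0>0$, independent of $\epsilon$, such that $\|e\|$ almost surely reaches $r_0$ for all small $\epsilon$. The passage from $r_*$ to $r_0$ takes time $O(\log(1/\epsilon))$. During it, $e^\top Pe$ is positive and strictly increasing.

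The matrix $P$ may be indefinite, and its existence expresses hyperbolicity [13]. The Euclidean condition of [5], with a uniform margin, corresponds to a positive multiple of $I$. The proof of (c) combines (a) with Chetaev's classical argument [14].

**Proof** (a) If $\beta\ge0$, then $G(T)\to\infty$, and (15) applies with $r=r_*$. If $\beta<0$, then $G(\infty)<\infty$, and (7) fails for $r=2LG(\infty)\epsilon$ when $\epsilon$ is small.

(b) For solutions of $\dot v=F(t)v$ and $t\ge s$, Coppel's inequality states that $|v(t)|\ge|v(s)|\exp(-\int_s^t\mu(-F))$. Taking $F=A(t,0)$ gives $\beta\ge0$, so (a) applies. After the attack stops, $\dot e=A(t,e)e$, and we apply the same inequality again.

(c) Let $\|P\|\le\bar p$, and put $V=e^\top Pe$, $r_0=\min\{1,1/(4M\bar p)\}$ and $C_0=4\bar p(2L+M)$. By (3) and (4),

$$\dot V\ge\tfrac12\|e\|^2\qquad\text{whenever }C_0\|\delta\|\le\|e\|\le r_0.$$

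For small $\epsilon$ we have $C_0\epsilon<r_*<r_0$. Let $t''$ be the first time at which $\|e\|=r_*$, and let $t'$ be the last earlier time at which $\|e\|=C_0\epsilon$. On $[t',t'']$ we have $\|\dot e\|\le L\|e\|+2\sigma\le C\|e\|$, so $\dot V\ge c\frac d{dt}\|e\|^2$. Hence $V(t'')\ge cr_*^2-C\epsilon^2$, which is at least a positive multiple of $\epsilon$.

After $t''$ we have $\delta=0$, so $\dot V\ge V/(2\bar p)$ while $\|e\|\le r_0$. Since $V\le\bar pr_0^2$ in that ball, the claim follows. $\square$

### C. Dynamic computation with fewer inputs than states

When $m<n$, the attacker cannot in general push outward or cancel $R$. We then use noise alone:

$$\delta(t)=\epsilon\xi_k\qquad\text{for }t\in[k\Delta,(k+1)\Delta),\tag{17}$$

where the $\xi_k$ are independent and uniform on the unit ball of $\mathbb R^m$.

*Theorem 2:* Under Assumption 2, the attack (17) has the following properties.

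(a) There are $c,\epsilon_0>0$, depending only on $L,M,\Delta,N,\kappa,m$, such that for $\epsilon\le\epsilon_0$ and $G(T)>G_0$, with probability at least $0.9$,

$$S(T)\ge c\min\{\epsilon\sqrt{G(T)},\ \epsilon^{2/3}\}.$$

(b) If $\beta>0$, then for every $\gamma\in(0,1)$ and all sufficiently small $\epsilon$, almost surely $S(\infty)\ge\epsilon^\gamma$.

**Proof** See the Appendix.

Part (a) and (7) show that $\beta\ge0$ remains the exact condition for unbounded causal amplification. Part (b) requires no hyperbolicity.

### D. Optimality of the disturbances

We now show that no other causal attack has better exponents. Most of the statements use a random nominal input, whose distribution the attacker may know. By averaging, each attack then obeys the same bound on some fixed input.

*Theorem 3:* For each $n\ge2$ there is a network for which (a)–(c) hold. All inputs used satisfy Assumption 1, with $b=1$, $L=2$ and an absolute constant $M$. The constant $C$ below is absolute.

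(a) For every $\Gamma\ge n^4$, there are a horizon $T$ and a random input with $G(T)\ge\Gamma$ such that every causal attack of budget $\epsilon$ satisfies, with probability at least $0.9$,

$$S(T)\le C\epsilon\Big(\frac{\Gamma^2\log\Gamma}n\Big)^{1/3}.$$

(b) Let $n=2$, $0<\epsilon'\le\epsilon\le10^{-4}$ and $\Gamma>0$. There are a horizon $T$ and a random input with $G(T)\ge\Gamma$ on which a clairvoyant attack of budget $\epsilon'$ always achieves $S(T)=1$. Every causal attack of budget $\epsilon$ has $S(\infty)\le100\sqrt\epsilon$ with probability at least $0.9$.

(c) For every deterministic causal attack of budget $\epsilon<1/100$, some input has $\beta\ge1/2$ and $S(\infty)\le100\epsilon$.

There is also a network with two states, satisfying Assumption 2 with absolute constants, for which the following holds.

(d) For $2\le T\le\epsilon^{-2}$, there is a random input with $G(T)\ge T$ such that every causal attack of budget $\epsilon$ satisfies, with probability at least $0.9$,

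$$S(T)\le C\min\{\epsilon\sqrt T,\ (\epsilon^2\log T)^{1/3}\}.$$

**Proof** See Sections V-A to V-D.

Part (c) applies in particular to the feedback laws of [5], with any fixed initialization, when they are kept within the budget.

In discrete time the logarithmic gap disappears. For the RNN (1), let $A_k,B_k$ be the Jacobians of $\hat f$ along the nominal trajectory, so that $e_{k+1}=A_ke_k+B_k\delta_k+R_k$. Define

$$G(T)=\max_{t\le T}\max_{\|p\|=1}\sum_{k=1}^t\|p_k\|,\qquad p_k=(A_{t-1}\cdots A_k)^\top p,\quad p_t=p.$$

*Theorem 4:* Suppose the RNN (1) satisfies (4) and Assumption 1, with no bound imposed on $A_k$. Under (9), a causal attack of budget $\epsilon$ satisfies (15) and (16) with $L$ replaced by $1$.

Conversely, let $n\ge2$, $\Gamma\ge\sqrt n$ and $\epsilon\le1/4$. There are a network with $b=M=1$, a horizon $T$ and a random input with $G(T)\ge\Gamma$ such that every causal attack of budget $\epsilon$ satisfies, with probability at least $0.9$,

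$$S(T)\le C\min\{\epsilon(\Gamma^2/n)^{1/3},\ \sqrt\epsilon\},$$

where $C$ is absolute.

**Proof** Put $\bar e_k=A_ke_k+\sigma\xi_k$ and $\alpha_k=\min\{1,\sigma/\|\bar e_k\|\}$. Until $\|e_k\|\ge r_*$, apply Proposition 2 with $w=\sigma\xi_k+\alpha_k\bar e_k$. This gives $e_{k+1}=(1+\alpha_k)\bar e_k$. Let $z_k$ continue this recursion for all $k$, and choose $(t,p)$ attaining $G(T)$. Then $y_k=p_k^\top z_k$ satisfies

$$y_{k+1}=(1+\alpha_k)(y_k+\sigma p_{k+1}^\top\xi_k).$$

On $\{S(T)<r\}$ we have $\|\bar e_k\|\le\|e_{k+1}\|<r$ for $k<t$, so $\alpha_k\ge\underline\alpha:=\min\{1,\sigma/r\}$. Apply Lemma 1 with $a_k=1+\underline\alpha$. Since $\sum_{j\ge1}(1+\underline\alpha)^{-2j}\le1/(2\underline\alpha)$, the Cauchy–Schwarz step (14) gives

$$\mathbb P\big(S(T)<r\big)\le\frac{2r}{\sigma G(T)}\sqrt{\frac{n+2}{2\underline\alpha}}.$$

This implies (15), and hence (16), with $L=1$. The converse is proved in Section V-E. $\square$

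## V. Worst-case networks

Sections V-A to V-C use the gated network

$$f(h,x)=Xh-\nu\|h\|h+(\theta^\top h)^2\theta+u,\qquad x=(X,\nu,\theta,u),\qquad h(0)=0.\tag{18}$$

The attacker may perturb every entry of $x$. The nominal inputs have $u=0$, $\|X\|\le2$, $0\le\nu\le1$ and $\|\theta\|\le1$. Hence $h_1\equiv0$, $A=X$ and $BB^\top=I$, and (4) holds with an absolute $M$.

For $\|e\|\le1$, a perturbation changes the four terms of (18) by at most $\epsilon$, $\epsilon$, $7\epsilon$ and $\epsilon$. Therefore

$$\dot e=f(e,x)+\zeta,\qquad\|\zeta\|\le\eta:=10\epsilon.$$

In all the examples, we set such a forcing term to zero once $\|e\|$ reaches $1$. This does not change $S$.

### A. An accumulator with unpredictable weights

Write $e=(y,v)\in\mathbb R\times\mathbb R^{n-1}$, and take $\nu=0$ and $\theta=0$. Set

$$J=\Big\lceil\Big(\frac{\Gamma^2}{n\log^2\Gamma}\Big)^{1/3}\Big\rceil,\qquad a=\frac{4\Gamma}J,\qquad\ell=\log a.$$

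Since $\Gamma\ge n^4$, we have $n\le J\le\Gamma$, $a\ge4$ and $1\le\ell\le2\log\Gamma$. Let $\omega_1,\dots,\omega_J$ be independent uniform unit vectors in $\mathbb R^{n-1}$. The input consists of $J$ blocks. Block $j$ has three phases, of durations $\ell$, $1$ and $\ell+1$, in which $X$ equals, respectively,

$$\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad\begin{bmatrix}0&\omega_j^\top\\0&0\end{bmatrix},\qquad\begin{bmatrix}0&0\\0&-I\end{bmatrix}.$$

Let $T=J(2\ell+2)$.

To bound the gain, take the adjoint with $p(T)=(1,0)$. Its first coordinate is constant. Let $\pi_j$ be its second component at the start of the middle phase of block $j$. Then $\pi_J=\omega_J$ and $\pi_j=\omega_j+\exp(-1)\pi_{j+1}$, so

$$\|\pi_j\|\ge1-\sum_{i\ge1}\exp(-i)>0.4.$$

The first phase of block $j$ contributes at least $(a-1)\|\pi_j\|$ to (5). Thus $G(T)\ge0.4(a-1)J\ge\Gamma$.

Now fix a causal attack. If $\|v\|\le3\eta$ at the start of a block, then $\|v\|\le4a\eta$ in its first phase and $\|v\|\le5a\eta$ in the other two. At the end of the block, $\|v\|\le5\exp(-1)\eta+\eta\le3\eta$. By induction, these bounds hold in every block.

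Let $v_j$ be the value of $v$ at the start of the $j$th middle phase. During that phase $|\dot y-\omega_j^\top v_j|\le2\eta$, and in the other phases $|\dot y|\le\eta$. Hence, for $t\le T$,

$$|y(t)|\le\max_{i\le J}\Big|\sum_{j\le i}\omega_j^\top v_j\Big|+2\eta T.$$

By causality, $v_j$ is determined by the seed and $\omega_1,\dots,\omega_{j-1}$. The sums therefore form a martingale with second moment at most $16a^2\eta^2J/(n-1)$. Doob's maximal inequality gives, with probability at least $0.9$,

$$S(T)\le C\epsilon\big(a+a\sqrt{J/n}+J\ell\big).$$

Since $J\ge n$, the first term is at most the second. By the choice of $J$, the second and third are each at most $C(\Gamma^2\log\Gamma/n)^{1/3}$. This proves Theorem 3(a).

### B. An exit direction revealed late

Let $n=2$, $\rho=10\sqrt\eta$ and $T_1=\max\{\Gamma,\rho/\epsilon'\}$, and let $\omega$ be uniform on the unit circle. Before time $T_1$, use $(X,\nu,\theta)=(\rho I,1,0)$. Afterwards use $(-0.99\rho I,0,\omega)$. Put $T=T_1+100/\rho^2$ and $y=\omega^\top e$. Then $G(T)\ge T_1\ge\Gamma$.

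The clairvoyant attacker adds $\epsilon'\omega$ to $u$ from time zero, so that $e=y\omega$. Before $T_1$ we have $\dot y\ge\epsilon'$ whenever $0\le y\le\rho$, and hence $y(T_1)\ge\rho$. Afterwards $\dot y\ge y(y-0.99\rho)\ge\rho^2/100$. Thus $S(T)=1$.

Now fix a causal attack. Before $T_1$,

$$\tfrac d{dt}\|e\|\le(\rho-\|e\|)\|e\|+\rho^2/100,$$

so $\|e\|\le1.01\rho$. Since $e(T_1)$ is independent of $\omega$,

$$\mathbb P\big(y(T_1)>0.97\rho\big)\le\frac1\pi\arccos\frac{0.97}{1.01}<0.1.$$

After $T_1$ we have $\dot y=y(y-0.99\rho)+\omega^\top\zeta$. This is negative at $y=0.97\rho$ and positive at $y=-2\rho$. The coordinate orthogonal to $\omega$ is damped at rate $0.99\rho$ and remains in $[-2\rho,2\rho]$. Outside the event above, $\|e\|\le3\rho<100\sqrt\epsilon$ for all time. This proves Theorem 3(b).

### C. Defeating a deterministic attack

Take $\nu=0$ and $\theta=0$, and construct $X$ recursively. The input on $[0,k)$ determines $e(k)$. Choose a unit vector $v$ with $e(k)\in\mathbb Rv$, and set $X=2I-3vv^\top$ on $[k,k+1)$.

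Since $\operatorname{tr}X=2n-3\ge n/2$, Liouville's formula gives $\|\Phi(t,0)\|\ge\exp(t/2)$. Hence $\beta\ge1/2$. On the other hand, $Xe(k)=-e(k)$, so for $0\le s\le1$,

$$\|e(k+s)\|\le\exp(-s)\|e(k)\|+\eta\int_0^1\exp(2s')\,ds'\le\exp(-s)\|e(k)\|+3.2\eta.$$

By induction $\|e(k)\|\le5.1\eta$, and so $\|e(t)\|\le8.3\eta<100\epsilon$ for all $t$. This proves Theorem 3(c).

### D. An accumulator that the input cannot reach directly

Consider the network with state $(y,v)$, initially zero, and input $(\theta,\nu,u)$:

$$\dot y=\theta v-|y|y,\qquad\dot v=-v+\nu u.$$

The nominal input has $u=0$. It has $(\theta,\nu)=(0,1)$ on $[2j,2j+1)$ and $(\theta,\nu)=(\omega_j,0)$ on $[2j+1,2j+2)$, where the $\omega_j$ are independent uniform signs. The first coordinate of every adjoint is constant, so $G(T)\ge T$.

Write $v_j=v(2j+1)$ and $c_0=1-\exp(-1)$. Start the linearized system from zero at time $4i$. The two values of $u$ on the unit intervals where $\nu=1$ can be used to set $v_{2i}$ and $v_{2i+1}$ freely. The state at time $4i+4$ is

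$$\big(c_0(\omega_{2i}v_{2i}+\omega_{2i+1}v_{2i+1}),\ \exp(-1)v_{2i+1}\big).$$

This linear map is invertible for each of the four sign patterns. Assumption 2 therefore holds with $\Delta=1$, $N=4$ and an absolute $\kappa$.

Under a causal attack, $|v|\le2\epsilon$, and $|v(2j+1+s)-\exp(-s)v_j|\le\epsilon^2$ for $0\le s\le1$. Let $F(t)=\int_0^t(\theta+\delta_\theta)v$, where $\delta_\theta$ is the perturbation of $\theta$. Up to an error $O(\epsilon+\epsilon^2(t-s))$, the increment $F(t)-F(s)$ is the sum of $c_0\omega_jv_j$ over the intervals $[2j+1,2j+2]\subseteq[s,t]$. By causality, these summands are martingale differences bounded by $2\epsilon$. Since $T\le\epsilon^{-2}$, the error is $O(\epsilon\sqrt{1+t-s})$.

We apply Doob's inequality, and Azuma's inequality with a union bound over the $O(T^2)$ index ranges. With probability at least $0.9$, for all $s\le t\le T$,

$$|F(t)-F(s)|\le C\epsilon\min\big\{\sqrt T,\ \sqrt{(1+t-s)\log T}\big\}.$$

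Suppose $|y|$ reaches $r\le1$ at time $t\le T$, and let $s$ be the last earlier time at which $|y|=r/2$. Integrating the equation for $y$ gives

$$|F(t)-F(s)|\ge\frac r2+\frac{r^2(t-s)}4\ge\frac r4+\frac{r^2(1+t-s)}4\ge\frac12r^{3/2}\sqrt{1+t-s}.$$

Hence $r\le C\epsilon\sqrt T$ and $r\le C(\epsilon^2\log T)^{1/3}$. Together with $|v|\le2\epsilon$, this proves Theorem 3(d).

### E. Discrete-time networks

First take $\hat f(h,(X,u))=Xh+u$, with $h(0)=0$ and nominal $u=0$. Let $J=\lceil(\Gamma^2/n)^{1/3}\rceil$, $a=\sqrt{nJ}$, $T=J+1$ and

$$X_k=\begin{bmatrix}1&a\omega_k^\top\\0&0\end{bmatrix},$$

where the $\omega_k$ are independent uniform unit vectors in $\mathbb R^{n-1}$. For $t=T$ and $p=(1,0)$, we have $p_k=(1,a\omega_k)$ when $1\le k\le J$. Thus $G(T)\ge aJ\ge\Gamma$.

The error $e_k=(y_k,v_k)$ obeys $e_{k+1}=X_ke_k+\zeta_k$ with $\|\zeta_k\|\le2\epsilon$. Hence $\|v_k\|\le2\epsilon$ and $|y_{k+1}-y_k-a\omega_k^\top v_k|\le2\epsilon$. Since $v_k$ is determined before $\omega_k$ is revealed, Doob's inequality gives, with probability at least $0.9$,

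$$S(T)\le C\epsilon\big(J+a\sqrt{J/n}\big)\le C\epsilon(\Gamma^2/n)^{1/3}.$$

Next take $\hat f(h,u)=h-\frac12\|h\|h+u$, with zero initial state and nominal input, and $T=\lceil\Gamma\rceil$. Then $G(T)=T$. The map $\rho\mapsto\rho-\rho^2/2+\epsilon$ is increasing on $[0,1]$ and fixes $\sqrt{2\epsilon}$, so $S(T)\le\sqrt{2\epsilon}$.

Both networks have $b=M=1$. Choosing the one with the smaller bound completes the proof of Theorem 4.

## VI. Conclusion

A real-time attack on an RNN does not need the network to expand in every direction. Under a rank or controllability condition, a randomized causal attack has unbounded amplification exactly when any attack does. Not knowing the future reduces the usable gain from $G$ to $G^{2/3}$ when the input acts on every state direction, and to $G^{1/2}$ under controllability alone. Both exponents are optimal. We have not closed the logarithmic gap in continuous time. Our impossibility results use specially built gated networks, so better guarantees may hold for particular architectures or for predictable inputs.

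## Appendix

**Proof of Theorem 2(a):** Let $\Gamma=\min\{G(T),\epsilon^{-2/3}\}$, which exceeds $G_0$ for small $\epsilon$. By continuity of $G$, we may decrease $T$ so that $G(T)=\Gamma$. Define

$$Q=\max_{1\le J\le T/\tau}\ \max_{\|p\|=1}\sum_{j=1}^J\|\Phi(J\tau,j\tau)^\top p\|^2.$$

We first show that $Q\ge c\Gamma$, by a quantitative form of Datko's argument [15]. Take the adjoint and the index $J$ of (8). Put $\pi_j=\|p(j\tau)\|$ and $\Sigma_j=\sum_{i=1}^j\pi_i^2$. Since $p(i\tau)=\Phi(j\tau,i\tau)^\top p(j\tau)$, we have $\Sigma_j\le Q\pi_j^2$. Therefore

$$\pi_j\le\sqrt Q\,\frac{\Sigma_j-\Sigma_{j-1}}{\sqrt{\Sigma_j}}\le2\sqrt Q\big(\sqrt{\Sigma_j}-\sqrt{\Sigma_{j-1}}\big).$$

Summing gives $\sum_j\pi_j\le2\sqrt{Q\Sigma_J}\le2Q\pi_J\le2Q\exp(L\tau)$. Now (8) yields $Q\ge c\Gamma$.

Next choose $(J,p)$ attaining $Q$, and redefine $p(s)=\Phi(J\tau,s)^\top p$. Put $q_k=\int_{k\Delta}^{(k+1)\Delta}B(s)^\top p(s)\,ds$. Apply Assumption 2 on block $j$ with $v=p(j\tau)$, and let $u_k$ be the values of the steering input. With sums taken over that block,

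$$\|v\|^2=\sum_kq_k^\top u_k\le\kappa\|v\|\sqrt N\Big(\sum_k\|q_k\|^2\Big)^{1/2}.$$

Adding over the blocks gives $\sum_{k<JN}\|q_k\|^2\ge Q/(\kappa^2N)\ge c\Gamma$.

If $S(T)<r\le1$, then (6) shows that

$$\Big|\epsilon\sum_{k<JN}q_k^\top\xi_k\Big|\le r+\frac M2\Gamma(r^2+\epsilon^2).$$

Lemma 1, with $g_k=a_k=1$, gives

$$\mathbb P\big(S(T)<r\big)\le C\,\frac{r+\Gamma(r^2+\epsilon^2)}{\epsilon\sqrt\Gamma}.$$

For $r=c_1\epsilon\sqrt\Gamma$, this is at most $C(c_1+c_1^2+\epsilon^{2/3})$, which is below $0.1$ when $c_1$ and $\epsilon$ are small. $\square$

**Proof of Theorem 2(b):** Choose $0<\lambda<\beta<\Lambda<(1+\gamma)\lambda$, so that $\|\Phi(t,s)\|\le C\exp(\Lambda(t-s))$ for $t\ge s$. Let $H$ be the least positive multiple of $\tau$ with $\epsilon\exp(\lambda H)\ge1$. Infinitely many positive multiples $s$ of $H$ satisfy $\|\Phi(s+H,s)\|\ge\exp(\lambda H)$, since otherwise submultiplicativity would give $\beta\le\lambda$.

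For such an $s$, choose $v$ with $\|v\|=\epsilon/\kappa$ and $\|\Phi(s+H,s)v\|\ge1/\kappa$. Let $u$ be the input of Assumption 2 that steers to $v$ during $[s-\tau,s)$, extended by zero. It has budget $\epsilon$.

We claim that, for small $\epsilon$ and from any error at time $s-\tau$, one of the perturbations $u$ and $0$ gives $\|e\|>2\epsilon^\gamma$ at some time in $[s-\tau,s+H]$. Suppose not. By (4), the difference $d$ of the two trajectories satisfies

$$\dot d=Ad+Bu+\tilde R,\qquad d(s-\tau)=0,\qquad\|\tilde R\|\le3M\epsilon^\gamma(\|d\|+\|u\|).$$

Since $\epsilon^\gamma H\to0$, Grönwall's inequality gives $\|d(t)\|\le C\epsilon\exp(\Lambda(t-s))$ on this window. Variation of constants then yields

$$\|d(s+H)-\Phi(s+H,s)v\|\le C\epsilon^{1+\gamma}H\exp(\Lambda H)\le C\epsilon^{1+\gamma-\Lambda/\lambda}\log(1/\epsilon).$$

The right side tends to zero with $\epsilon$, uniformly in $s$. Thus $\|d(s+H)\|\ge1/(2\kappa)>4\epsilon^\gamma$ for small $\epsilon$, a contradiction.

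Fix such an $\epsilon$, with $2\epsilon^\gamma<1$. The right side of (3) is uniformly Lipschitz for $\|e\|,\|\delta\|\le1$. Hence there is $\epsilon'>0$, independent of $s$ and of the starting error, such that every admissible perturbation within $\epsilon'$ of the successful one reaches $\epsilon^\gamma$ on the window.

Conditionally on the past, the attack (17) is this close to the successful perturbation with probability bounded below by a positive number independent of $s$. There are infinitely many disjoint such windows, so the attack succeeds almost surely. $\square$

## References

[1] I. J. Goodfellow, J. Shlens, and C. Szegedy, "Explaining and harnessing adversarial examples," ICLR, 2015.

[2] N. Papernot, P. McDaniel, A. Swami, and R. Harang, "Crafting adversarial input sequences for recurrent neural networks," MILCOM, 2016.

[3] Y. Gong, B. Li, C. Poellabauer, and Y. Shi, "Real-time adversarial attacks," IJCAI, 2019.

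[4] B. Joe, I. Shin, and J. Hamm, "Online evasion attacks on recurrent models: The power of hallucinating the future," IJCAI, 2022.

[5] S. A. Deka, D. M. Stipanović, and C. J. Tomlin, "Dynamically computing adversarial perturbations for recurrent neural networks," arXiv:2009.02874, 2020.

[6] U. Ghai, D. Snyder, A. Majumdar, and E. Hazan, "Generating adversarial disturbances for controller verification," arXiv:2012.06695, 2020.

[7] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[8] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217, 2022.

[9] S. C. Anand and G. J. Pappas, "Adversarial robustness of deep state space models for forecasting," arXiv:2604.03427, 2026.

[10] Ju. L. Daleckii and M. G. Krein, *Stability of Solutions of Differential Equations in Banach Space*. American Mathematical Society, 1974.

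[11] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[12] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[13] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[15] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, 1972.
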